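# Hidden Subgroups with Heterogeneous Causal Dose–Response Curves: Identification and Oracle Rates Away from Finitely Many Doses

Claude

*Autonomous unpublished manuscript*

## Abstract

Trees find subgroups with different dose–response curves only when measured covariates distinguish them. We show that a continuous treatment can also reveal subgroups that no covariate distinguishes.

We assume finitely many hidden subgroups. In each, a potential outcome is the sum of a baseline, a subgroup curve, and an optional independent Gaussian deviation. The baseline distributions are unknown and may differ arbitrarily. The dose is unconfounded either given the hidden subgroup or given measured covariates. At every dose, any two curves must differ in one of their first $m$ derivatives. For analytic curves this holds for some $m$ exactly when no two are parallel.

Under these assumptions, one dose and one outcome per unit identify the number, sizes, and curves of the subgroups. Suppose further that the first dose mechanism holds, the model functions are $s$-Hölder with $s>m$, and the baselines have bounded first moments. Then, away from finitely many doses, the shapes of the curves can be estimated at the rate $n^{-s/(2s+1)}$, which is minimax even when the labels are observed. For non-discrete outcomes, weighted contrasts that avoid those doses have root-$n$ confidence intervals. A lower bound shows that the exceptional doses cannot in general be included.

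## 1. Introduction

An average dose–response curve does not say who is harmed. Recursive partitioning addresses this by searching for covariate rules under which causal effects differ (Athey and Imbens, 2016). Bargagli-Stoffi et al. (2026) bring this search to continuous treatments. They build a subgroup version of the pseudo-outcome of Kennedy et al. (2017), and they separate differences in the level of two curves from differences in shape. Only the second kind changes the effect of a change in dose.

Such a search is limited by what was measured. Susceptibility may depend on an unrecorded genotype or illness, which may also influence the dose received. Heterogeneity that covariates do not explain is usually only bounded, because each unit reveals a single potential outcome (Heckman et al., 1997; Ding et al., 2019).

With finitely many hidden subgroups, the data follow a mixture of regressions. The usual nonparametric rates are known for such mixtures when the errors are Gaussian (Huang et al., 2013) or symmetric (Butucea et al., 2017). For more general errors, Aragam and Yang (2023) prove uniform consistency under convolution and separation assumptions.

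The closest work is Kitamura and Laage (2018). They use non-parallel regression functions for identification, together with conditions on the transforms of the errors, and obtain a polynomial rate. To our knowledge, it has remained open whether differences in shape alone suffice, and whether hidden labels must slow the rate.

### 1.1. Contributions

We answer both questions for the model of Section 3.1.

First, we prove that finitely many distributions admit only finitely many patterns of cancellation among their translates (Lemma 1). This gives identification from distinct shapes, with no assumption on the baseline distributions, even when the subgroup is an unmeasured confounder (Theorem 1).

Second, on Hölder classes with bounded first moments, we show that the inverse problem is locally Lipschitz away from a finite set of doses (Theorem 2). The required nonsingularity is proved from the shape condition and is not a separate assumption. Away from those doses, hiding the labels leaves the minimax rate unchanged (Theorem 3).

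Third, we construct a pseudo-outcome for a subgroup whose members are unknown. It gives root-$n$ inference for contrasts that avoid the exceptional doses (Theorem 4). Section 4 shows that those doses can have strictly slower rates.

## 2. Motivation

### 2.1. What Covariate Trees and Finite Designs Miss

Let $H=\pm1$ be a fair coin and let $A\sim N(0,1)$. Suppose they are independent of each other, of the covariates, and of a randomized dose. Let

$$Y(z)=A+H\,d(z). \tag{2.1}$$

Every subgroup defined by covariates has a flat mean curve. Every population splitting gain of Bargagli-Stoffi et al. (2026) is therefore zero, although all units respond to the dose when $d$ is not constant.

Examining the whole outcome distribution in a trial with finitely many arms need not help. For arms $z_1,\dots,z_r$, take a polynomial $d$ with $d(z_j)=(-1)^j$. The trial then has the same distribution as under $Y(z)=A+H$, where nobody responds.

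A continuous dose does distinguish these two models. The difficulty is to show that this persists when the baseline distributions are unknown and unrestricted.

### 2.2. Research Questions

- **(Q1)** When do the data determine the hidden subgroups and their curves?
- **(Q2)** What accuracy is lost by not observing membership, and is inference possible?
- **(Q3)** Which restrictions cannot be dropped?

## 3. Methods

### 3.1. Problem Formulation

We observe $n$ i.i.d. units, each with a dose $Z\in\mathcal Z=[-1,1]$ and an outcome $Y=Y(Z)$. Potential outcomes are jointly measurable.

**Assumption 1 (Hidden subgroups).** There is an unobserved $H\in\{1,\dots,K\}$ such that

$$Y(z)=A+\theta_H(z)+\xi(z).$$

Given $H=k$, the baseline $A$ has an arbitrary law $F_k$, the process $\xi$ is independent of $A$, and $\xi(z)\sim N(0,v_k(z))$ with $v_k$ continuous.

The number $K$ is unknown, and $v_k=0$ is allowed. The dependence of $\xi$ across doses is unrestricted, so members of a subgroup need not have equal effects.

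**Assumption 2 (Dose assignment).** One of the following holds.

- (a) $Z$ is independent of $(A,\xi)$ given $H$, and $(H,Z)$ has a positive continuous density $\pi_k(z)$. Put $\Phi(z,t)=f_Z(z)\,\mathbb E[e^{itY}\mid Z=z]$, where $f_Z$ is the density of $Z$.
- (b) The law of $Y(z)$ is identified for each $z$, for example by adjustment for measured covariates. Put $\Phi(z,t)=\mathbb E e^{itY(z)}$ and $\pi_k(z)=\mathbb P(H=k)>0$.

In case (a) the subgroup may be an unmeasured confounder. Case (b) is the setting of Bargagli-Stoffi et al. (2026).

Let $g_k$ be the characteristic function of $F_k$. In both cases $\Phi$ is identified and equals

$$\Phi_\omega=\sum_{k=1}^K\Gamma_k,\qquad \Gamma_k(z,t)=\pi_k(z)\,g_k(t)\exp\{it\theta_k(z)-t^2v_k(z)/2\}. \tag{3.1}$$

Fix an integer $m\ge1$. A *model* is a finite tuple $\omega=(\pi_k,\theta_k,v_k,F_k)_{k\le K}$ with $\theta_k\in C^m(\mathcal Z)$ and with $\pi_k>0$ and $v_k\ge0$ continuous. The $\pi_k$ need be normalized only when the model generates data.

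**Assumption 3 (Distinct shapes).** For all $k\ne l$ and $z\in\mathcal Z$,

$$\max_{1\le j\le m}\big|\theta_k^{(j)}(z)-\theta_l^{(j)}(z)\big|>0. \tag{3.2}$$

The curves may cross. By compactness, real-analytic curves satisfy (3.2) for some $m$ exactly when no two are parallel. In the terminology of Bargagli-Stoffi et al. (2026), every pair must have a positive shape gain under uniform weighting.

### 3.2. Identification (Q1)

Let $\mathcal C$ be the complex span of the functions $t^je^{-vt^2/2}$, for integers $j\ge0$ and reals $v\ge0$. Given functions $g_1,\dots,g_M$ on a set $\mathbb T\subseteq\mathbb R$, a *relation* is an identity

$$\sum_{j=1}^M c_j(t)\,e^{ia_jt}g_j(t)=0\quad(t\in\mathbb T),\qquad c_j\in\mathcal C,\ a_j\in\mathbb R. \tag{3.3}$$

**Lemma 1 (Rigidity of translates).** *For any functions $g_1,\dots,g_M:\mathbb T\to\mathbb C$, there are a nonzero entire function $W$ and a symmetric set $D\subset\mathbb R$, with $0\in D$ and $|D|\le(M!)^2$, that have the following property. In any relation (3.3), join $j$ and $l$ when $a_j-a_l\in D$. Then the terms in each connected component sum to zero at every $t\in\mathbb T$ with $W(t)\neq0$.*

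Translates of finitely supported distributions can cancel only when their atoms meet. The lemma says that arbitrary distributions obey the same kind of restriction. Curves of distinct shapes produce infinitely many relative shifts, so cancellation between subgroups cannot persist across doses.

**Theorem 1 (Identification).** *Let $\omega$ have $K$ subgroups and satisfy Assumption 3. Let $\tilde\omega$ be any model, with $\tilde K$ subgroups, such that $\Phi_{\tilde\omega}=\Phi_\omega$. Then $\{1,\dots,\tilde K\}$ splits into nonempty sets $G_1,\dots,G_K$ such that*

$$\sum_{l\in G_k}\tilde\Gamma_l=\Gamma_k,\qquad \tilde\theta_l-\theta_k\ \text{is constant for }l\in G_k.$$

*In particular $\tilde K\ge K$. If $\tilde K=K$, then after relabeling $\tilde\Gamma_k=\Gamma_k$, $\tilde\pi_k=\pi_k$, and $\tilde v_k-v_k$ is constant.*

Every competing model thus only subdivides the true subgroups. The function $\Gamma_k$ determines $\mathbb P(H=k)$ and the law of $Y(z)$ given $H=k$, hence also its mean when that exists. In the submodel $\xi=0$ we have $Y(z)=Y(0)+\theta_H(z)-\theta_H(0)$. The joint law of all potential outcomes is then identified.

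**Remark 1 (What a covariate tree misses).** Suppose that the law of $Y(z)$ is identified within a node $\{V\in\mathcal L\}$, and that $\xi$ is independent of $(A,V)$ given $H$. Representation (3.1) then holds in the node, with the same curves. Theorem 1 identifies $\mathbb P(H=k\mid V\in\mathcal L)$. It therefore determines whether a reported leaf is one response subgroup or a mixture of several.

### 3.3. Objective Function

**Condition 1 (Smoothness).** Fix known $s\in(m,m+1]$ and $B<\infty$. The class $\Omega_K$ consists of the models with $K$ subgroups in which $\log\pi_k$, $\theta_k$, and $v_k$ have Hölder-$s$ norm at most $B$, and $\int|a|\,dF_k(a)\le B$.

Enumerate the rationals as $t_1,t_2,\dots$, and put

$$\|\Phi\|=\sum_{j\ge1}2^{-j}e^{-|t_j|}\,\|\Phi(\cdot,t_j)\|_{L^2(\mathcal Z)}.$$

We minimize $\|\Phi_\omega-\hat\Phi\|$ for a first-stage estimate $\hat\Phi$. Under Assumption 2(b), this estimate can come from any dose–response estimator applied to $\cos(tY)$ and $\sin(tY)$. Under Assumption 2(a), we use

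$$\hat\Phi(z,t)=\sum_{j}q_j(z)\,\frac1n\sum_{\ell=1}^n q_j(Z_\ell)\,e^{itY_\ell}. \tag{3.4}$$

Here $(q_j)$ is an orthonormal basis of the piecewise polynomials of degree at most $m$ on $\lceil n^{1/(2s+1)}\rceil$ equal subintervals.

A *window* $I\subseteq\mathcal Z$ is a nonempty finite union of nondegenerate closed intervals. Put $\|f\|_I=\min_c\|f-c\|_{L^2(I)}$. This seminorm measures error in causal contrasts and ignores levels. Our loss is

$$d_I(\omega,\tilde\omega)=\min\Big\{1,\ \min_{\sigma}\sum_k\|\tilde\theta_{\sigma(k)}-\theta_k\|_I\Big\},$$

where $\sigma$ ranges over permutations. The loss is 1 if the numbers of subgroups differ.

### 3.4. A Pseudo-Outcome for a Hidden Subgroup

Let $w\in L^2(I)$ be nonzero with $\int_Iw=0$, and consider $\Psi_k=\int_Iw\,\theta_k$. When $w$ is a difference of two dose densities, $\Psi_k$ is the effect in subgroup $k$ of replacing one dose policy by the other.

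Write $\vartheta_k=(\log\pi_k,\theta_k,v_k)$ and $\psi(t)=(1,it,-t^2/2)$, so that $\Gamma_k=g_k\exp(\vartheta_k\cdot\psi)$. Fix a finite nonempty $T\subset\mathbb Q$. A *perturbation* $\eta=(u,b)$ consists of functions $u_k\in L^2(I;\mathbb R^3)$ with $\int_Iu_k=0$ and numbers $b_k(t)\in\mathbb C$ for $t\in T$. Define

$$(L_{\omega,T}\,\eta)(z,t)=\sum_k\Gamma_k(z,t)\{u_k(z)\cdot\psi(t)+b_k(t)\},\qquad \kappa(\omega,T)=\inf_{\|\eta\|_2=1}\|L_{\omega,T}\,\eta\|_2.$$

The domain and the target $L^2(I;\mathbb C^T)$ are treated as real Hilbert spaces, with norm $\|\cdot\|_2$. On the target, $\langle f,f'\rangle=\operatorname{Re}\sum_{t\in T}\int_I\bar f f'$.

Let $e_k$ be the perturbation whose only nonzero entry is $w$, in the $\theta_k$ coordinate.

**Definition 1 (Pseudo-outcome).** For a fit $\hat\omega$ with $\kappa(\hat\omega,T)>0$, put $L=L_{\hat\omega,T}$ and $\hat\alpha=L(L^*L)^{-1}e_k$. Define

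$$\hat\varphi_k(z,y)=\int_Iw\,\hat\theta_k+\mathbf 1_I(z)\operatorname{Re}\sum_{t\in T}\overline{\hat\alpha(z,t)}\,e^{ity}-\langle\hat\alpha,\Phi_{\hat\omega}\rangle. \tag{3.5}$$

This is a one-step correction in the sense of Bickel et al. (1993). It is averaged over all units, and no unit is assigned to a subgroup.

### 3.5. Algorithm

> **Algorithm 1.** Input: a discovery sample and a tolerance $\tau$. For inference, also $I$, $w$, and an independent sample.
>
> *Discovery phase*
> 1. Compute $\hat\Phi$.
> 2. Let $\hat K$ be the least $k$ with $\min_{\omega\in\Omega_k}\|\Phi_\omega-\hat\Phi\|\le\tau$. Let $\hat\omega$ be a measurably chosen minimizer in $\Omega_{\hat K}$.
>
> *Inference phase*
>
> 3. For a fixed enumeration $T_1,T_2,\dots$ of the finite nonempty subsets of $\mathbb Q$, choose $\hat T=T_j$ maximizing $2^{-j}\min\{1,\kappa(\hat\omega,T_j)\}$.
> 4. Return the mean $\hat\Psi_k$ and standard deviation $\hat\sigma_k$ of (3.5) on the independent sample.

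If a step is undefined, the output is arbitrary.

### 3.6. Theoretical Properties (Q2)

**Theorem 2 (Lipschitz inversion).** *Let $\omega^0\in\Omega_K$ satisfy Assumption 3. There is a finite set $E\subset\mathcal Z$ with the following property. For every window $I$ disjoint from $E$, there are $\epsilon>0$ and $C<\infty$ such that:*

- *(i) no $\omega\in\Omega_k$ with $k<K$ has $\|\Phi_\omega-\Phi_{\omega^0}\|\le\epsilon$;*
- *(ii) if $\omega,\tilde\omega\in\Omega_K$, and both $\Phi_\omega$ and $\Phi_{\tilde\omega}$ are within $\epsilon$ of $\Phi_{\omega^0}$, then*

$$d_I(\omega,\tilde\omega)\le C\,\|\Phi_\omega-\Phi_{\tilde\omega}\|.$$

*If each $\theta_k^0-\theta_l^0$, $k\neq l$, takes every value at most $N$ times, then $|E|\le N\binom K2(K!)^2$. If the $F_k^0$ are all equal, then $E$ contains only doses where two of the pairs $(\theta_k^0,v_k^0)$ coincide.*

**Theorem 3 (Oracle rate).** *In the setting of Theorem 2, let $\mathcal U=\{\omega\in\Omega_K:\|\Phi_\omega-\Phi_{\omega^0}\|<\epsilon/3\}$.*

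- *(i) If $\omega\in\mathcal U$ and $\|\hat\Phi-\Phi_\omega\|\le\tau\le\epsilon/3$, then $\hat K=K$ and $d_I(\omega,\hat\omega)\le2C\|\hat\Phi-\Phi_\omega\|$.*
- *(ii) Under Assumption 2(a), with (3.4) and $\tau=1/\log n$, uniformly over the normalized models in $\mathcal U$,*

$$\mathbb E_\omega\,d_I(\omega,\hat\omega)\le C'n^{-s/(2s+1)}.$$

- *(iii) Under Assumption 2(a), suppose $\omega^0$ is normalized and its Hölder norms are less than $B$. Then, for large $n$, every estimator has risk at least $c\,n^{-s/(2s+1)}$ at some normalized model in $\mathcal U$, where $c>0$. This holds even if the labels $H_1,\dots,H_n$ are observed.*

Part (i) is deterministic, so it also applies under Assumption 2(b). Suppose a doubly robust first stage has $L^2$ risk at most $r_n$ times a polynomial in $|t|$. If $\tau\to0$ and $r_n/\tau\to0$, then $d_I(\omega,\hat\omega)=O_p(r_n)$.

The constant in part (ii) can be chosen independently of the baseline distributions.

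**Corollary 1 (Uniformity).** *Fix $\Delta,\gamma>0$ and use the estimator of Theorem 3(ii). There is a constant $C=C(K,s,B,\Delta,\gamma)$ with the following property. Suppose a normalized $\omega\in\Omega_K$ has the left side of (3.2) everywhere at least $\Delta$. Then $\mathbb E_\omega d_I(\omega,\hat\omega)\le Cn^{-s/(2s+1)}$ on a window $I=I(\omega)$ that omits doses of total length at most $\gamma$.*

**Theorem 4 (Inference).** *Suppose Assumptions 1, 2(a), and 3 hold with true model $\omega^0\in\Omega_K$, and let $I$ be a window disjoint from $E$. Suppose that, for each $z\in I$, the law of $Y(z)$ given $H=k$ is not concentrated on a countable set. Run Algorithm 1 as in Theorem 3(ii) on two samples of size $n$, and match labels by the best permutation in $d_I$. Then $\hat\sigma_k=O_p(1)$ and*

$$\sqrt n\,(\hat\Psi_k-\Psi_k)/\hat\sigma_k\ \Rightarrow\ N(0,1).$$

## 4. Limits of Discovery (Q3)

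*The exceptional doses cannot be included.* In (2.1) with $d(z)=z$, the two subgroups have the same outcome law at $z=0$.

**Proposition 1 (Slower rates at a crossing).** *Let $\omega^0$ be model (2.1) with $d(z)=z$ and a uniform dose, and let $B$ be large enough. On every neighborhood of $\omega^0$ in $\Omega_2$, the minimax risk is at least of order*

- *$n^{-(2s+1)/(4s+6)}$ for the loss $d_{\mathcal Z}$, and*
- *$n^{-s/(2s+3)}$ for the contrast $d(1)-d(0)$ of the increasing curve.*

*Both rates are slower than $n^{-s/(2s+1)}$.*

*Failure of Assumption 3 at one dose can destroy identification.* The observed law in (2.1) depends only on $d^2$. The choices $d(z)=z^{m+1}$ and $d(z)=z^m|z|$ therefore give the same data from different pairs of $C^m$ curves. Each violates (3.2) only at zero.

*Some restriction such as Assumption 1 is needed.* Let $Q_z$ be the quantile function of $Y(z)$ and let $U$ be uniform. The process $Q_z(U)$ reproduces the law of $Y(z)$ at every dose. Even a randomized study therefore cannot confirm Assumption 1 against unrestricted alternatives.

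## 5. Discussion

The distinction between level and shape governs more than the choice of a splitting objective. Under Assumptions 1–3, differences in shape identify subgroups without any covariate that marks them. Under Condition 1, they also make the inverse problem well posed away from finitely many doses.

Several limitations remain. The constants come from compactness and are not explicit. Step 2 of the algorithm is nonconvex, and we make no claim about its running time. The parameters $s$ and $B$ are taken as known, and the window used for inference must avoid $E$. For the subgroup sizes we prove consistency (Lemma 3) but no rate. A finite-sample theory with sharp dependence on $K$ and $\Delta$ would show how many hidden subgroups a study of a given size can resolve.

---

# Supplementary Materials

## A. Proofs

Two elementary facts are used throughout.

**(F1)** The functions $t^j\exp(iat-vt^2/2)$ with distinct $(j,a,v)$ are linearly independent.

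To see this, take a nontrivial vanishing combination. Choose the smallest $v$ present, and then the largest $j$ that occurs with it. Dividing by $t^je^{-vt^2/2}$ shows that a nonzero sum $\sum_a c_ae^{iat}$ with constant coefficients tends to zero as $t\to\infty$. This is impossible, since its mean square over $[0,R]$ tends to $\sum_a|c_a|^2$.

**(F2)** Under Assumption 3, each difference $\theta_k-\theta_l$, $k\ne l$, takes every value only finitely often.

Otherwise a level set has an accumulation point. By repeated use of Rolle's theorem, the first $m$ derivatives of the difference all vanish there.

### A.1. Proof of Lemma 1

**Step 1: A basis of relations.** Represent the relation (3.3) by the row vector $x=(c_j(t)e^{ia_jt})_{j\le M}$ of entire functions. Choose a maximal family $x^{(1)},\dots,x^{(r)}$ of relations that is linearly independent over the field of meromorphic functions on $\mathbb C$. If $r=0$, every relation has all $c_j=0$, and we take $W=1$ and $D=\{0\}$.

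Otherwise, let $X$ be the $r\times M$ matrix with these rows. Write $W_S$ for its minor on a set $S$ of $r$ columns, and let $W$ be a nonzero such minor. With $a_j^{(p)}$ the shifts in $x^{(p)}$, put

$$\Sigma=\Big\{\sum_{p=1}^r a^{(p)}_{\sigma(p)}:\ \sigma:\{1,\dots,r\}\to\{1,\dots,M\}\text{ injective}\Big\},\qquad D=\Sigma-\Sigma.$$

Then $|\Sigma|\le M!$. Since $\mathcal C$ is a ring, every $W_S$ has the form $\sum_{a\in\Sigma}c_a(t)e^{iat}$ with $c_a\in\mathcal C$.

**Step 2: Separation of components.** Let $x$ be any relation, and let $G$ be a connected component of its graph. Obtain $x_G$ from $x$ by setting the entries outside $G$ to zero.

By maximality, $x$ lies in the row span of $X$. For every set $S$ of $r+1$ columns, expansion of the corresponding determinant gives

$$\sum_{j\in S}\pm\,x_jW_{S\setminus\{j\}}=0\quad\text{on }\mathbb C.$$

The $j$th term is a $\mathcal C$-combination of exponentials $e^{iat}$ with $a\in a_j+\Sigma$. If $j\in G$ and $l\notin G$, then $a_j+\Sigma$ and $a_l+\Sigma$ are disjoint. By (F1), the terms with $j\in G$ sum to zero on their own.

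Thus all minors of order $r+1$ vanish when $x_G$ is appended to $X$. Hence $x_G$ lies in the row span of $X$. If $r=M$, this conclusion is automatic.

**Step 3: Return to the functions $g_j$.** By Cramer's rule, $Wx_G=\sum_ph_px^{(p)}$ for some entire functions $h_p$. Evaluate at $t\in\mathbb T$ and multiply by the column $(g_j(t))_j$. Each $x^{(p)}$ is a relation, so

$$W(t)\sum_{j\in G}x_j(t)g_j(t)=0.\qquad\blacksquare$$

### A.2. Proof of Theorem 1

**Step 1: Matching at one dose.** Apply Lemma 1 on $\mathbb T=\mathbb R$ to the $M=K+\tilde K$ functions $g_k$ and $\tilde g_l$. Let $D_1$ be the set of sums of $M$ elements of $D$. Define

$$E_0=\{z:\theta_k(z)-\theta_{k'}(z)\in D_1-D_1\text{ for some }k\ne k'\}.$$

This set is finite by (F2).

At each dose, the equation $\sum_k\Gamma_k-\sum_l\tilde\Gamma_l=0$ is a relation with shifts $\theta_k(z)$ and $\tilde\theta_l(z)$. Two shifts in the same component differ by an element of $D_1$. For $z\notin E_0$, a component therefore contains at most one index of $\omega$.

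The sum over each component vanishes off the zeros of $W$, and hence everywhere by continuity in $t$. At $t=0$, the terms from $\omega$ are positive and those from $\tilde\omega$ are negative. Each component thus contains exactly one index of $\omega$ and at least one index of $\tilde\omega$.

**Step 2: Matching across doses.** Fix $l$. For each $z\notin E_0$, exactly one pair $(k,a)$ with $a\in D_1$ satisfies $\tilde\theta_l(z)=\theta_k(z)+a$. Existence follows from Step 1, and uniqueness from the definition of $E_0$. These equations define finitely many closed sets. By connectedness, the pair is constant on each interval of $\mathcal Z\setminus E_0$.

Suppose the pairs on the two sides of an interior point $z_0\in E_0$ are $(k,a)$ and $(k',a')$. Since $\tilde\theta_l\in C^m$, the derivatives of $\theta_k$ and $\theta_{k'}$ of orders $1,\dots,m$ agree at $z_0$. Assumption 3 gives $k=k'$, and continuity gives $a=a'$.

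The components therefore do not depend on $z\notin E_0$. They define $G_1,\dots,G_K$, and the claimed identities extend to $E_0$ by continuity.

**Step 3: Equal numbers of subgroups.** If $\tilde K=K$, each $G_k$ is a singleton. Setting $t=0$ gives $\tilde\pi_k=\pi_k$. For small $t\neq0$, the modulus of $\Gamma_k(z,t)/\Gamma_k(0,t)$ then determines $v_k(z)-v_k(0)$. $\blacksquare$

### A.3. Helper Results

Fix $\omega^0\in\Omega_K$ satisfying Assumption 3. Choose $t_*>0$ so that no $g_k^0$ vanishes on $[-t_*,t_*]$. Define $E$ as the set of doses $z$ for which some nonzero $(u_1,\dots,u_K)\in\mathbb R^{3K}$ satisfies

$$\sum_k\Gamma_k^0(z,t)\,u_k\cdot\psi(t)=0\qquad\text{for all }|t|\le t_*. \tag{A.1}$$

**Lemma 2 (Nonsingularity).** *The set $E$ is finite and has the two properties stated at the end of Theorem 2. For every window $I$ disjoint from $E$, some finite $T\subset\mathbb Q$ has $\kappa(\omega^0,T)>0$.*

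*Proof.* We omit the superscript 0.

**Step 1: The exceptional set.** Apply Lemma 1 to $g_1,\dots,g_K$ on $[-t_*,t_*]$. Equation (A.1) is a relation with shifts $\theta_k(z)$.

Suppose no difference $\theta_k(z)-\theta_l(z)$ with $k\ne l$ lies in $D$. Then each term vanishes separately at all but finitely many $t$. Each polynomial $u_k\cdot\psi$ is therefore zero, so $z\notin E$. Finiteness now follows from (F2), and the bound on $|E|$ follows from $|D|\le(K!)^2$.

If the $g_k$ are all equal, divide (A.1) by their common value. The resulting identity extends analytically to all $t$. By (F1), it forces $u=0$ whenever the pairs $(\theta_k(z),v_k(z))$ are distinct.

**Step 2: Injectivity with infinitely many frequencies.** Let $\mathbb T$ be an infinite subset of $\mathbb Q\cap[-t_*,t_*]$. Let $u_k\in L^2(I;\mathbb R^3)$ have integral zero, and let $b_k:\mathbb T\to\mathbb C$ be arbitrary. Suppose that

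$$\sum_k\Gamma_k(z,t)\{u_k(z)\cdot\psi(t)+b_k(t)\}=0\quad\text{for all }t\in\mathbb T\text{ and a.e. }z\in I. \tag{A.2}$$

We claim that $u=0$, and that $b(t)=0$ for all but finitely many $t$.

Apply Lemma 1 on $\mathbb T$ to the $2K$ functions $g_k$ and $g_kb_k$. Since $\mathbb T$ is countable, (A.2) is a relation for almost every $z$. In it, $g_k$ and $g_kb_k$ both have the shift $\theta_k(z)$. By (F2), the components are exactly these $K$ pairs, apart from finitely many doses. Hence, for almost every $z$,

$$u_k(z)\cdot\psi(t)+b_k(t)=0\qquad\text{for all }t\in\mathbb T\text{ with }W(t)\ne0.$$

Only finitely many $t$ are excluded, because $\mathbb T$ is bounded. For any two such doses, the polynomial $\{u_k(z)-u_k(z')\}\cdot\psi$ has infinitely many zeros. So $u_k$ is almost everywhere constant, and therefore zero. The claim about $b$ follows.

**Step 3: Reduction to finitely many frequencies.** Call $t\in\mathbb Q\cap[-t_*,t_*]$ *bad* if the functions $\Gamma_k(\cdot,t)$ are linearly dependent over $\mathbb C$ on $I$. Step 2 with $u=0$ shows that only finitely many $t$ are bad. Let $S_1\subset S_2\subset\cdots$ be finite sets exhausting the remaining rationals in $[-t_*,t_*]$.

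For each $z\in I$ and each unit vector $u$, the left side of (A.1) is nonzero at some point of $\bigcup_jS_j$, by continuity in $t$. The set of pairs $(z,u)$ is compact. So, for all large $j$, the maximum modulus of that expression over $S_j$ is bounded away from zero. Integrating over $z$ gives

$$\|u\|_2\le C_j\{\|L_{\omega^0,S_j}(u,b)\|_2+|b|\} \tag{A.3}$$

for all perturbations $(u,b)$.

By (A.3), an element of the kernel of $L_{\omega^0,S_j}$ is determined by $b$. The kernel is therefore finite-dimensional. Its projections onto the $u$ coordinate decrease with $j$, so they eventually equal a fixed space.

If $u$ lies in that space, then for each $t\in\bigcup_jS_j$ we can choose $b(t)$ so that (A.2) holds. Step 2 gives $u=0$. Take $T=S_j$ with $j$ large. Every element of the kernel then has $u=0$, and also $b=0$ because no $t\in T$ is bad.

**Step 4: A lower bound.** Suppose $\kappa(\omega^0,T)=0$. Take unit perturbations $(u^{(n)},b^{(n)})$ whose images tend to zero. Along a subsequence, $b^{(n)}$ converges, and (A.3) then makes $u^{(n)}$ Cauchy. The limit is a unit vector in the kernel, contradicting Step 3. $\blacksquare$

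From now on, we label each model in $\Omega_K$ by its best match to $\omega^0$ in $d_I$.

**Lemma 3 (Consistency and local expansion).**

- *(i) The distance from $\Phi_{\omega^0}$ to $\{\Phi_\omega:\omega\in\Omega_k,\ k<K\}$ is positive.*
- *(ii) Let $\|\Phi_\omega-\Phi_{\omega^0}\|\to0$ within $\Omega_K$. Then $\Gamma_k(\cdot,t)\to\Gamma_k^0(\cdot,t)$ uniformly on $\mathcal Z$ for each $t$. In particular $\pi_k\to\pi_k^0$. Also $\vartheta_k-\vartheta_k^0$, centered by its mean over $I$, tends to zero uniformly.*
- *(iii) If $\kappa(\omega^0,T)>0$, there are $\epsilon>0$ and $C<\infty$ with the following property. Let $\omega,\tilde\omega\in\Omega_K$ have $\Phi_\omega$ and $\Phi_{\tilde\omega}$ within $\epsilon$ of $\Phi_{\omega^0}$. Let $u_k$ be $\tilde\vartheta_k-\vartheta_k$ centered over $I$. Then, for some $b$, the perturbation $\eta=(u,b)$ satisfies*

$$\|\eta\|_2\le C\|\Phi_{\tilde\omega}-\Phi_\omega\|,\qquad \|\Phi_{\tilde\omega}-\Phi_\omega-L_{\omega,T}\,\eta\|_2\le C\|\eta\|_2^{5/3}. \tag{A.4}$$

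*Proof.* **Step 1: Compactness.** Give $\Omega_k$ the $C^m$ topology on functions and the weak topology on laws. It is compact by the theorems of Arzelà–Ascoli and Prokhorov. The map $\omega\mapsto\Phi_\omega$ is continuous by dominated convergence. If $\|\Phi_\omega-\Phi_{\omega^0}\|=0$, the two functions agree everywhere by continuity. Part (i) therefore follows from Theorem 1.

For (ii), Theorem 1 applies to every subsequential limit. After a permutation, such a limit has components $\Gamma_k^0$ and functions $\vartheta_k^0$ up to constants. No two curves of $\omega^0$ are parallel on $I$, so our labeling makes that permutation the identity.

**Step 2: Expansion.** The condition $\kappa(\omega^0,T)>0$ forces $g_k^0(t)\ne0$ for $t\in T$. By (ii), as $\epsilon\to0$ we have $u\to0$ and $\tilde\Gamma_k/\Gamma_k\to1$ uniformly on $I\times T$.

The quantity $e^{-u_k(z)\cdot\psi(t)}\tilde\Gamma_k/\Gamma_k$ does not depend on $z$. Write it as $e^{b_k(t)}$ with $b\to0$. Then, on $I\times T$,

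$$\Phi_{\tilde\omega}-\Phi_\omega=\sum_k\Gamma_k\{e^{u_k\cdot\psi+b_k}-1\}=L_{\omega,T}\,\eta+R,\qquad \|R\|_2\le C(\|u\|_\infty+|b|)\|\eta\|_2.$$

By (ii), $L_{\omega,T}\to L_{\omega^0,T}$ in operator norm. For small $\epsilon$ it follows that

$$\|\Phi_{\tilde\omega}-\Phi_\omega\|_2\ge\tfrac12\kappa(\omega^0,T)\|\eta\|_2.$$

The left side is at most a constant times $\|\Phi_{\tilde\omega}-\Phi_\omega\|$, because $T$ is a finite set of rationals. This proves the first bound.

The function $u$ is Lipschitz with a constant depending only on $B$ and $K$. So $|u|\ge\|u\|_\infty/2$ on a subinterval of $I$ of length at least $c\|u\|_\infty$. This gives $\|u\|_\infty\le C\|u\|_2^{2/3}$, and hence the second bound. $\blacksquare$

### A.4. Proof of Theorem 2

Take $E$ and $T$ from Lemma 2. Part (i) is Lemma 3(i). The second coordinate of $u_k$ has $L^2(I)$ norm $\|\tilde\theta_k-\theta_k\|_I$. Part (ii) therefore follows from the first bound in (A.4). $\blacksquare$

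### A.5. Proofs of Theorem 3 and Corollary 1

Put $r_n=n^{-s/(2s+1)}$.

**Step 1: The deterministic bound.** Any model that fits $\hat\Phi$ within $\tau$ is within $\epsilon$ of $\Phi_{\omega^0}$. The model $\omega$ is one such fit, so Theorem 2(i) gives $\hat K=K$. By minimality, $\|\Phi_{\hat\omega}-\Phi_\omega\|\le2\|\hat\Phi-\Phi_\omega\|$. Now apply Theorem 2(ii).

**Step 2: The first stage.** Let $J=\lceil n^{1/(2s+1)}\rceil$. The mean of (3.4) is the orthogonal projection of $\Phi_\omega(\cdot,t)$ onto the piecewise polynomials.

By (3.1) and $v_k\ge0$, the Hölder-$s$ norm of $\Phi_\omega(\cdot,t)$ is at most $C(1+|t|)^{2m+2}$. The $L^2$ bias is therefore at most $C(1+|t|)^{2m+2}J^{-s}$. The integrated variance is at most $(m+1)J\sup f_Z/n$, and $\sup f_Z\le Ke^B$.

Minkowski's inequality, applied to the sum over frequencies, gives

$$\mathbb E\|\hat\Phi-\Phi_\omega\|^2\le Cr_n^2.$$

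The loss is at most 1. For $\tau\le\epsilon/3$, Step 1 and Markov's inequality therefore give

$$\mathbb E\,d_I(\omega,\hat\omega)\le Cr_n+Cr_n^2\log^2n\le C'r_n.$$

The finitely many remaining sample sizes are absorbed into the constant.

**Step 3: The lower bound.** In $\omega^0$, replace $v_1$ by $v_1+\delta$ for a small fixed $\delta>0$. Let $\beta\ne0$ be a smooth function with integral zero and compact support in $(-1,1)$. Add to $\theta_1$ a function

$$f_\sigma(z)=h^s\sum_j\sigma_j\,\beta\{(z-z_j)/h\},\qquad\sigma_j\in\{0,1\},$$

made of order $1/h$ disjoint bumps in $I$. If $\beta$ is scaled down enough and $h$ is small, all these models lie in $\mathcal U$. Their pairwise losses equal $\|f_\sigma-f_{\sigma'}\|_{L^2}$.

By the Varshamov–Gilbert bound, at least $e^{c/h}$ of these models are pairwise $ch^s$ apart. Reveal both $H_\ell$ and $A_\ell$ for every unit. The models then differ only in the mean of a Gaussian whose variance is at least $\delta$. Their Kullback–Leibler divergences are thus at most $Cnh^{2s}$.

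Fano's inequality with $h=c'n^{-1/(2s+1)}$, for small $c'$, proves (iii). This is the standard regression argument (Tsybakov, 2009, Section 2.6).

**Step 4: Uniformity.** The models in Corollary 1 form a closed, hence compact, subset of $\Omega_K$. For each of them, choose a window that avoids its exceptional set and omits length at most $\gamma$. The associated sets $\mathcal U$ form an open cover. Pass to a finite subcover and take the largest constant. $\blacksquare$

### A.6. Proof of Theorem 4

**Step 1: The selected frequencies.** By Section A.5, $\mathbb P(\hat K=K)\to1$ and $\|\Phi_{\hat\omega}-\Phi_{\omega^0}\|=O_p(r_n)$. By Lemma 3(ii), for every fixed $T$, $L_{\hat\omega,T}\to L_{\omega^0,T}$ in operator norm, in probability.

Let $c=\max_j2^{-j}\min\{1,\kappa(\omega^0,T_j)\}$, which is positive by Lemma 2. With probability tending to one, the maximum in Step 3 of the algorithm exceeds $c/2$. This rules out all large $j$. With probability tending to one it also rules out the finitely many remaining $j$ with $\kappa(\omega^0,T_j)=0$.

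So, with probability tending to one, $\hat T$ lies in a fixed finite family of sets with $\kappa(\omega^0,T)>0$. For each such $T$, continuity of operator inversion shows that $\hat\alpha$ converges in $L^2$, in probability, to its counterpart $\alpha_T$ at $\omega^0$.

**Step 2: Bias.** Given the discovery sample,

$$\mathbb E\hat\varphi_k-\Psi_k=\int_Iw(\hat\theta_k-\theta_k^0)+\langle\hat\alpha,\Phi_{\omega^0}-\Phi_{\hat\omega}\rangle.$$

Apply Lemma 3(iii) with $\omega=\hat\omega$ and $\tilde\omega=\omega^0$. Since $L^*\hat\alpha=e_k$ and $\int_Iw=0$,

$$\langle\hat\alpha,L\eta\rangle=\langle e_k,\eta\rangle=\int_Iw(\theta_k^0-\hat\theta_k).$$

The linear terms cancel, so (A.4) bounds the bias by $O_p(r_n^{5/3})$. Because $s>1$, we have $r_n^{5/3}\le n^{-5/9}=o(n^{-1/2})$.

**Step 3: Positive variance.** Put

$$\zeta_T(z,y)=\mathbf 1_I(z)\operatorname{Re}\sum_{t\in T}\overline{\alpha_T(z,t)}\,e^{ity},\qquad\sigma_T^2=\operatorname{Var}\zeta_T(Z,Y)<\infty.$$

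Suppose $\sigma_T=0$. For almost every $z\in I$, the analytic function $\zeta_T(z,\cdot)$ is then constant on an uncountable set, and hence constant everywhere. Consequently

$$\int_Iw^2=\langle\alpha_T,L_{\omega^0,T}\,e_k\rangle=\int_Iw(z)\,\pi_k^0(z)\,\mathbb E[\partial_y\zeta_T(z,Y(z))\mid H=k]\,dz=0.$$

This contradicts $w\ne0$.

**Step 4: The limit.** The density $f_Z$ is bounded. By Step 1, the middle term of (3.5) therefore differs from $\zeta_{\hat T}$ by $o_p(1)$ in mean square. Step 2 and Chebyshev's inequality, conditional on the discovery sample, give

$$\sqrt n(\hat\Psi_k-\Psi_k)=\frac1{\sqrt n}\sum_{\ell=1}^n\{\zeta_{T}(Z_\ell,Y_\ell)-\mathbb E\zeta_{T}\}\Big|_{T=\hat T}+o_p(1),$$

where the sum runs over the inference sample. The same mean-square convergence and the law of large numbers give $\hat\sigma_k=\sigma_{\hat T}+o_p(1)$.

The central limit theorem applies to each of the finitely many $T$, and $\hat T$ is independent of the inference sample. The studentized statistic therefore converges to $N(0,1)$. $\blacksquare$

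### A.7. Proof of Proposition 1

In (2.1), the density of $Y$ given $Z=z$ is

$$p_x(y)=\phi(y)\,e^{-x/2}\cosh(\sqrt x\,y),\qquad x=d(z)^2,$$

where $\phi$ is the standard normal density. For $0\le x\le4$, we have $p_x\ge e^{-2}\phi$ and $|\partial_xp_x(y)|\le C\phi(y)(1+y^2)e^{2|y|}$. Hence $\chi^2(p_x,p_{x'})\le C(x-x')^2$.

Take $\beta$ as in Section A.5, with $\beta(0)\ne0$. Compare $d_0(z)=z$ with $d_1(z)=z+h^s\beta(z/h)$. For small $h$, both models lie in the given neighborhood.

The two functions agree outside $[-h,h]$, and $|d_1^2-d_0^2|\le Ch^{s+1}$ inside it. The chi-square divergence for one observation is therefore at most $Ch^{2s+3}$. With $h=n^{-1/(2s+3)}$, the divergence between the $n$-sample laws stays bounded.

The models are of order $h^{s+1/2}$ apart in $d_{\mathcal Z}$, and their contrasts differ by $|\beta(0)|h^s$. Le Cam's two-point inequality gives both lower bounds. The first exponent is smaller than $s/(2s+1)$ because $s>1/2$, and the second is smaller for every $s$. $\blacksquare$

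## B. Further Comparison with Existing Approaches

*Mixtures of regressions.* The use of non-parallel nonparametric curves for identification, including with regressor-dependent weights, is due to Kitamura and Laage (2018). Theorem 1 needs no condition on the baseline transforms, and it handles any number of components with dose-dependent weights and Gaussian variances. Its shape condition is imposed at every dose, whereas their arguments use variation near a point. Following labels through crossings by means of derivatives appears in Huang et al. (2013). Hunter and Young (2012) study linear components with an unspecified error law. Proposition 1 is a dose-local form of the slow rates for merging components found by Chen (1995).

*Other models of hidden heterogeneity.* Random coefficient models allow a continuum of response types but fix the form of the curves (Beran et al., 1996). We restrict the number of types and leave their form unknown. Cerqua et al. (2024) estimate dose–response curves within clusters learned from the data. Jun and Zincenko (2026) study discrete hidden confounders of a treatment through identifiable mixture families such as the Gaussian.

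*Vanishing subsums.* Lemma 1 is in the spirit of finiteness theorems for linear equations over multiplicative groups (Evertse and Zannier, 2008). Its proof above is self-contained. The argument needs the lemma for entirely arbitrary functions $g_j$, because Step 2 of Lemma 2 applies it to baseline perturbations that have no regularity in $t$.
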